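# Deciding Differential Privacy of Threshold Programs beyond Finite-State Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study programs that read real-valued queries of sensitivity one, add Laplace noise, and copy, compare or output the noisy values. Every comparison outcome is public. Existing procedures that decide pure differential privacy for such programs on unbounded streams require finite-state control. We determine what can replace it. For any class of word languages effectively closed under rational transductions, privacy is decidable exactly when one can decide whether two letters occur unboundedly often together.

The reduction also works on call trees. Privacy is EXPTIME-complete for recursive programs with local noisy variables. It is decidable for vector addition systems, and for higher-order recursion schemes whose closures do not capture noisy values. With resettable counters, any given privacy budget can be checked, but it is undecidable whether some finite budget suffices.

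## 1 Introduction

A differentially private algorithm [11] promises that no single record noticeably changes the distribution of its output. This promise is easy to break by accident. The Sparse Vector Technique (SVT) compares a stream of noisy queries with a noisy threshold, and several of its published variants satisfy no finite privacy bound [15].

Chadha, Sistla and Viswanathan [4] showed that such mistakes can be detected automatically in DiPA, a class of finite automata with one stored threshold. This was later extended to finitely many stored values [5]. The manuscript [18] explains DiPA through couplings (see also [12]). It treats a program as a regular *language* over an alphabet of transitions, and proves privacy by shifting the noise along each word.

This viewpoint suggests a question: **for which classes of languages is privacy decidable?** Programs call procedures, keep thresholds in local variables and maintain counters. Their executions need not form a regular language, and they may store arbitrarily many noisy values at once. A bad cycle in the control graph is then inconclusive, since the stack or the counters may prevent it from being iterated.

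We answer the question for programs that only copy, compare and output Laplace-noised values, and that publish all comparison outcomes. We show that the privacy cost of an execution is governed by a matching, and that a large matching must contain one of two simple patterns. A finite automaton can mark these patterns with letters $a$ and $b$. A program fails to be private exactly when both letters can occur arbitrarily often together (Theorem 4.5). This is the two-letter *diagonal problem* of formal language theory. For word languages we also give the converse reduction (Theorem 4.8).

The consequences are below, where $k$ is the number of variable names.

| Control | Does some finite budget suffice? | Does a given budget suffice? |
|---|---|---|
| Recursion with local noisy variables | EXPTIME-complete; polynomial time for fixed $k$ | decidable |
| Higher-order recursion, no noisy values in closures | decidable | decidable |
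| Counters without zero tests | decidable; EXPSPACE-complete for fixed $k$ | decidable |
| Counters with resets, without zero tests | undecidable | decidable |

In every row, the optimal budget of a private program is computable. The authors of [4] remark that the relative difficulty of the two questions is unclear. The last row separates them.

## 2 Differential Privacy

Inputs are sequences of real query answers. Two inputs $\alpha,\alpha'\in\mathbb R^n$ are **adjacent** if $|\alpha_i-\alpha'_i|\le 1$ for all $i$. We write $\mathrm{Lap}(\mu,r)$ for the distribution with density $\frac{r\varepsilon}{2}e^{-r\varepsilon|z-\mu|}$. Here $\mu$ and $r>0$ are rational, and $\varepsilon>0$ is a global scaling parameter.

### 2.1 Traces and Programs

**Definition 2.1 (Instructions).** Fix $k\ge1$ variables and a separate register $\mathtt{in}$, initially $0$. The **instructions** are:

- $\mathtt{skip}$;
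- $\mathtt{read}$, which loads the next input into $\mathtt{in}$;
- $x\leftarrow \mathrm{Lap}(\mu,r)$ and $x\leftarrow \mathtt{in}+\mathrm{Lap}(\mu,r)$, which use fresh noise;
- the copy $x\leftarrow y$;
- the **guards** $x<y$ and $x\le y$, which record the outcome of a comparison;
- $\mathtt{out}\ x$, which publishes the value of $x$.

**Definition 2.2 (Traces and programs).** A **trace** is a finite tree given by

$$t::=\text{instruction}\ \mid\ t\,;t\ \mid\ \mathtt{local}\ x\ \{t\}.$$

The block $\mathtt{local}\ x\ \{t\}$ runs $t$ and then restores the previous content of $x$. We consider only traces that never copy, compare or output an unassigned variable. This is a regular condition.

A **program** is a set of traces over a finite set of instructions. A word $i_1\cdots i_n$ of instructions is identified with the trace $i_1;(i_2;\cdots(i_n;\mathtt{skip}))$.

A DiPA transition is a short word of instructions, so a DiPA is a regular word language. The same holds for the output-distinct automata of [5]. Blocks allow a trace to store many more than $k$ values.

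**Definition 2.3 (Order graph).** The **samples** of $t$ are its sampling leaves. They form a set $V$, and sample $v$ has parameters $\mu_v,r_v$. The trace determines which sample each variable holds at each moment. Let $\mathrm{Out}\subseteq V$ be the set of samples that are output.

The **order graph** has vertex set $V$. A guard $x<y$ or $x\le y$, executed while $x$ holds $u$ and $y$ holds $v$, contributes the edge $u\to v$. The one exception is that $x\le y$ contributes nothing when $u=v$. The trace is **feasible** if this graph has no cycle, where loops count as cycles.

Let $\mathbb P[t,\alpha,E]$ be the probability, on input $\alpha$, that all guards of $t$ hold and the output values lie in the measurable set $E\subseteq\mathbb R^{\mathrm{Out}}$. Distinct samples are almost surely unequal, so this probability is zero when $t$ is infeasible.

**Definition 2.4 (Privacy).** Let $d\ge0$. A program $P$ is **$d\varepsilon$-differentially private** if

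$$\mathbb P[t,\alpha,E]\le e^{d\varepsilon}\,\mathbb P[t,\alpha',E] \tag{1}$$

for all $\varepsilon>0$, all $t\in P$, all $E$, and all adjacent $\alpha,\alpha'$ with one entry for each $\mathtt{read}$ of $t$. It is **private** if this holds for some finite $d$.

This is the pathwise definition of [4, 18]. It describes an observer who sees the executed trace and the output values.

**Example 2.5.** Consider the following procedure, in which the choice is public.

```
f():  either return
      or local x { x ← Lap(0,1); f();
                   read; y ← in + Lap(0,1); if x ≤ y then halt }
```

It stacks up thresholds and tests one query against each as it returns. We will see that it is not private. If $x$ is instead sampled once, before the first call, the procedure becomes SVT with cutoff one.

### 2.2 Deciding Privacy

The **privacy problem** asks whether a program is private. The **budget problem** asks whether it is $d\varepsilon$-differentially private for a given rational $d$.

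**Definition 2.6.** A language of words or trees is **$(a,b)$-unbounded** if, for every $j$, it has a member containing at least $j$ letters $a$ and at least $j$ letters $b$. Deciding this property is the **two-letter diagonal problem**.

## 3 Couplings and Leaks

### 3.1 The Cost of a Trace

Fix a feasible trace with $n$ reads. For $\delta\in\mathbb R^n$, put $\Delta_v(\delta)=\delta_i$ if sample $v$ adds noise to the $i$th input, and $\Delta_v(\delta)=0$ if $v$ uses no input. For $z\in\mathbb R^V$, put $\|z\|=\sum_v r_v|z_v|$.

**Definition 3.1 (Shifts and cost).** A shift $\gamma\in\mathbb R^V$ is **valid** if $\gamma_u\le\gamma_v$ for every edge $u\to v$, and $\gamma_v=0$ for every $v\in\mathrm{Out}$. Valid shifts form a closed convex cone $S$. Define

$$\varphi(\delta)=\min_{\gamma\in S}\|\Delta(\delta)-\gamma\|,\qquad \mathrm{cost}(t)=\max_{\delta\in\{-1,1\}^n}\varphi(\delta).$$

Infeasible traces have cost $0$.

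These are the shift couplings of [18], on a general order graph. We need to know that they lose nothing, as was conjectured there for DiPA.

**Lemma 3.2.** *Fix any $\varepsilon>0$ and $d\ge 0$. A trace $t$ satisfies (1) for all adjacent inputs and all $E$ if and only if $d\ge\mathrm{cost}(t)$.*

*Proof.* We may assume that $t$ is feasible. On input $\alpha$, the vector $z$ of sampled values has density proportional to $\exp(-\varepsilon\|z-\mu-\Delta(\alpha)\|)$. Let $K_E$ be the set of $z$ that satisfy the guards and whose outputs lie in $E$.

For $\gamma\in S$ we have $K_E+\gamma\subseteq K_E$. Translating by $\gamma$ and applying the triangle inequality gives

$$\mathbb P[t,\alpha+\delta,E]\ge e^{-\varepsilon\|\Delta(\delta)-\gamma\|}\,\mathbb P[t,\alpha,E].$$

The function $\varphi$ is convex, so $\varphi\le\mathrm{cost}(t)$ on $[-1,1]^n$. This proves sufficiency.

For necessity, fix $\delta\in\{-1,1\}^n$ and take $E=[-1,1]^{\mathrm{Out}}$. Assigning increasing values in $(-1,1)$ along a topological order gives an interior point of $K_E$. Hence $\mathbb P[t,0,E]>0$.

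Let $\psi(s)=\operatorname{sign}(s)\max(|s|-1,0)$, applied coordinatewise. It is nondecreasing and vanishes on $[-1,1]$, so $\psi(z)\in S$ for all $z\in K_E$. Put $C=\|\mu\|+\sum_v r_v$. For $z\in K_E$ and every integer $N\ge1$,

$$\|z-\mu-N\Delta(\delta)\|\ge\|\psi(z)-N\Delta(\delta)\|-C\ge N\varphi(\delta)-C .$$

The centred noise vector $Z$ satisfies $\mathbb E\,e^{\lambda\varepsilon\|Z\|}=(1-\lambda)^{-|V|}$ for $0<\lambda<1$. Applying (1) $N$ times and then Markov's inequality, we get

$$0<\mathbb P[t,0,E]\le e^{Nd\varepsilon}\,\mathbb P[t,N\delta,E]\le(1-\lambda)^{-|V|}e^{Nd\varepsilon-\lambda\varepsilon(N\varphi(\delta)-C)}.$$

Letting $N\to\infty$ gives $d\ge\lambda\varphi(\delta)$. Now let $\lambda\to1$. □

The optimal budget of a program $P$ is therefore $\sup_{t\in P}\mathrm{cost}(t)$.

**Lemma 3.3.** *For $\delta\in\{-1,1\}^n$, the minimum defining $\varphi(\delta)$ is attained in $\{-1,0,1\}^V$.*

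*Proof.* A nondecreasing function that fixes $0$ maps valid shifts to valid shifts. Clip an optimal shift to $[-1,1]$, which does not increase its cost. Then replace each $\gamma_v$ by $\lfloor\gamma_v+U\rfloor$, using one uniform $U\in[0,1)$ for all $v$. This rounding has mean $\gamma_v$, and $s\mapsto|\Delta_v-s|$ is affine between consecutive integers. The expected cost is thus unchanged. □

### 3.2 Leaks

Fix a feasible trace and signs $\delta\in\{-1,1\}^n$. Add to the order graph a vertex $\star$ with $\Delta_\star=0$, joined in both directions to every output sample. Write $u\preceq v$ if the enlarged graph has a path, possibly empty, from $u$ to $v$. The valid shifts are exactly the $\preceq$-monotone functions with $\gamma_\star=0$.

**Definition 3.4 (Leaks).** A **leak** is a pair $(u,v)$ with $u\preceq v$ and $\Delta_u>\Delta_v$. A family of leaks is **independent** if no sample belongs to two of them; the vertex $\star$ may be shared. Let $\nu$ be the largest size of an independent family.

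Let $r_{\min}$ and $r_{\max}$ be the smallest and largest noise parameters in the instruction set.

**Lemma 3.5.** $r_{\min}\,\nu\le\varphi(\delta)\le4r_{\max}\,\nu$.

*Proof.* For a leak $(u,v)$ and a valid shift $\gamma$, we have $\Delta_u-\Delta_v\ge1$ and $\gamma_u\le\gamma_v$. Hence $|\Delta_u-\gamma_u|+|\Delta_v-\gamma_v|\ge1$, and a term belonging to $\star$ is zero. Summing over an independent family gives the lower bound.

For the upper bound, let $T$ be the set of samples in a largest independent family. Then $|T|\le2\nu$, and every leak meets $T$. Define

$$\gamma_w=\max\big(\{-1\}\cup\{\Delta_u: u\notin T,\ u\preceq w\}\big).$$

This function is monotone. Since no leak avoids $T$, we have $\gamma_w=\Delta_w$ for every $w\notin T$, including $w=\star$. So $\gamma$ is valid and costs at most $2r_{\max}|T|$. □

## 4 Automatically Deciding Privacy

### 4.1 Two Ways to Leak

The leaks of a trace may be intertwined in complicated ways. We show that two arrangements suffice to witness a large cost.

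**Definition 4.1.** The **span** of a leak is the set of nodes on the path between its two samples in the tree $t$. If the leak contains $\star$, its span is just the leaf of its one sample.

- A **scattered family** is a family of leaks with pairwise disjoint spans. Its size is the number of leaks.
- A **funnel** consists of a vertex $w$, a level $\theta\in\{-\frac12,\frac12\}$ and two sets of samples $A,B$. Every $u\in A$ satisfies $u\preceq w$ and $\Delta_u>\theta$. Every $v\in B$ satisfies $w\preceq v$ and $\Delta_v<\theta$. Its size is $\min(|A|,|B|)$.

Let $m(t,\delta)$ be the largest size of a scattered family or a funnel, and let $m(t)=\max_\delta m(t,\delta)$.

Iterating a leaking cycle of a DiPA is the typical source of a scattered family, and iterating a leaking pair is the typical source of a funnel.

In Example 2.5, take all signs to be $+1$ and all queries to fall below their thresholds. Each call then contributes a leak whose span stays within that call's own nodes. These leaks overlap in time but are scattered in the tree, and they make the cost unbounded.

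For a node $p$ of $t$, let $\partial p$ consist of $\star$ and the samples held by the variables just before or just after $p$ runs. Then $|\partial p|\le2k+1$.

**Lemma 4.2.** *In the enlarged order graph, every path between a sample drawn inside $p$ and a sample drawn outside $p$ meets $\partial p$.*

*Proof.* Blocks that close during $p$ were opened during $p$. So while $p$ runs, the variables hold only samples drawn inside $p$ or held just before $p$.

Blocks still open when $p$ ends were opened before $p$ began. So a sample drawn inside $p$ and not held just after $p$ is never held again.

It follows that no guard compares an inside sample with an outside sample unless one of them lies in $\partial p$. All other edges touch $\star$. □

**Lemma 4.3.** *With $m=m(t,\delta)$, we have $m\le\nu\le(8k+4)\,m^2$.*

*Proof.* A scattered family is independent. In a funnel, $A$ and $B$ are disjoint, and any matching between them is an independent family of leaks. Hence $m\le\nu$.

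For the other inequality, take $\nu\ge1$ independent leaks. Select a span whose top node is deepest, discard all spans that meet it, and repeat. Each discarded span contains the top node of the span that discarded it. The selected leaks are scattered, so there are at most $m$ of them. Some node $p$ therefore lies on at least $\nu/m$ spans.

If $p$ is a leaf, independence shows that it lies on only one span, and $\nu\le m$.

Otherwise, each span through $p$ joins two samples and contains a child of $p$. There are at most two children, so for some child $p'$ at least $\nu/(2m)$ spans contain both $p$ and $p'$. Each corresponding leak $(u,v)$ has exactly one sample inside $p'$. By Lemma 4.2, there is $w\in\partial p'$ with $u\preceq w\preceq v$. There is also $\theta\in\{-\frac12,\frac12\}$ with $\Delta_u>\theta>\Delta_v$.

There are at most $2(2k+1)$ pairs $(w,\theta)$, and the leaks sharing a pair form a funnel. Thus $m\ge\nu/\big(4(2k+1)m\big)$. □

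### 4.2 Marking Leaks

Both patterns can be verified with finite memory. A **marking automaton** is a nondeterministic finite tree automaton whose state at a leaf may mark that leaf with $a$, with $b$, or with both.

**Lemma 4.4.** *There is a marking automaton $M$ with $2^{O(k^2)}$ states that accepts exactly the feasible traces. On a feasible trace $t$, the largest value of $\min(\#a,\#b)$ over accepting runs is $m(t)$. The automaton can be built in time $2^{O(k^2)}$ times a polynomial in the size of the instruction set.*

The proof is in the appendix. Write $M(P)$ for the set of marked traces produced by accepting runs on members of $P$.

**Theorem 4.5.** *Every feasible trace satisfies*

$$r_{\min}\,m(t)\le\mathrm{cost}(t)\le(32k+16)\,r_{\max}\,m(t)^2 .$$

*Consequently, an arbitrary program $P$ is private if and only if $M(P)$ is not $(a,b)$-unbounded.*

*Proof.* Combine Lemmas 3.5 and 4.3 and maximize over $\delta$. The second statement then follows from Lemmas 3.2 and 4.4. □

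### 4.3 Minimizing a Privacy Budget

**Proposition 4.6.** *For a fixed instruction set and a rational $d\ge0$, the traces of cost greater than $d$ form a regular tree language. An automaton for it can be computed.*

The proof is in the appendix. One consequence is that every private program, however its control is organized, is contained in a regular tree language with the same optimal budget.

**Corollary 4.7.** *Consider a class of programs for which emptiness of the intersection with a regular language is decidable. Then the budget problem is decidable, and the optimal budget of a private program is computable.*

*Proof.* The first claim follows from Lemma 3.2 and Proposition 4.6. Let $D$ be a common denominator of the noise parameters $r$. By Lemma 3.3, every cost is a multiple of $1/D$. Test $d=0,1/D,2/D,\dots$ until one succeeds. □

### 4.4 Deciding Privacy

A **rational transduction** is a relation on words computed by a nondeterministic finite automaton with output.

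**Theorem 4.8.** *Let $\mathcal C$ be a class of word languages effectively closed under rational transductions.*

1. *The privacy problem is decidable for programs in $\mathcal C$ if and only if the two-letter diagonal problem is decidable for $\mathcal C$.*
2. *The budget problem is decidable for programs in $\mathcal C$ if and only if emptiness is decidable for $\mathcal C$.*

*Proof.* (1) On the trees that encode words, a tree automaton is a word automaton that runs down the right spine. Listing the marks of $M$ is therefore a rational transduction. By Theorem 4.5, an algorithm for the diagonal problem decides privacy.

Conversely, let $K\subseteq\{a,b\}^*$ belong to $\mathcal C$. Replace each letter by a word of instructions:

$$a\mapsto \mathtt{read};\ y\leftarrow\mathtt{in}+\mathrm{Lap}(0,1);\ y<x,$$
$$b\mapsto \mathtt{read};\ y\leftarrow\mathtt{in}+\mathrm{Lap}(0,1);\ x\le y.$$

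Prefix the result with $x\leftarrow\mathrm{Lap}(0,1)$. This gives a program $P_K\in\mathcal C$, all of whose traces are feasible.

Let $t$ come from a word with $i$ letters $a$ and $j$ letters $b$. The signs $+1$ on each $a$ and $-1$ on each $b$ give $\min(i,j)$ independent leaks. On the other hand, for any signs we may shift the threshold and the $b$-samples by $1$, and each $a$-sample $v$ by $\Delta_v$. This shift is valid and costs at most $1+2j$. Symmetrically, some valid shift costs at most $1+2i$. Hence

$$\min(i,j)\le\mathrm{cost}(t)\le1+2\min(i,j),$$

and $P_K$ is private exactly when $K$ is not $(a,b)$-unbounded.

(2) Intersection with a regular language is a rational transduction, so Corollary 4.7 gives one direction. For the other, consider the trace

$$\mathtt{release}:=\ \mathtt{read};\ y\leftarrow\mathtt{in}+\mathrm{Lap}(0,1);\ \mathtt{out}\ y,$$

which has cost $1$. Map every word of $K$ to $\mathtt{release}$. The image meets the budget $1/2$ exactly when $K$ is empty. □

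The programs $P_K$ use only the single-threshold transitions of [18]. They also correspond to an ordinary mechanism. The analyst predicts each outcome, following a prefix of a word of $K$, and the mechanism halts at the first wrong prediction. Taking prefixes and possibly flipping the last letter does not affect $(a,b)$-unboundedness.

## 5 Program Model Extensions

### 5.1 Recursion

A **recursive program** is a program generated by a regular tree grammar. Source code with recursive procedures translates into such a grammar, with one nonterminal for each statement:

- A conditional on $x<y$ gives the rules $N\to(x<y;N_1)$ and $N\to(y\le x;N_2)$.
- A public choice gives one rule for each option.
- A call wraps the procedure body in blocks for its local variables. Arguments and results pass through global variables.

To include halted and unfinished executions, let every nonterminal also produce a leaf $\mathtt{stop}$. Then replace the first $\mathtt{stop}$ and all later leaves by $\mathtt{skip}$. This is a finite-state relabelling, so the language remains regular.

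**Theorem 5.1.** *For a recursive program given by a grammar $G$ over $k$ variables:*

1. *Privacy is decidable in time $2^{O(k^2)}\,\mathrm{poly}(|G|)$, and is EXPTIME-complete when $k$ is part of the input.*
2. *The budget problem is decidable. If the program is private, its optimal budget is computable.*
3. *If the program is not private, the largest cost of its traces with at most $n$ nodes is $\Theta(n)$.*

*Proof.* Normalize $G$ to have one tree symbol per rule, take its product with $M$, and remove useless nonterminals. The resulting grammar generates $M(P)$. Let $h$ be its number of nonterminals.

Call a nonterminal $N$ **$a$-pumping** if it derives a tree that contains an $a$-marked leaf and has one remaining nonterminal, namely $N$. Define $b$-pumping likewise. We claim that $M(P)$ is $(a,b)$-unbounded exactly when some complete derivation uses both an $a$-pumping and a $b$-pumping nonterminal.

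Given such a derivation, insert each pump $j$ times. The result has $O(j)$ nodes and at least $j$ marks of each kind.

Conversely, take a derivation with more than $2^h$ marks of each kind. Descend from the root, always entering a child with the most $a$-marks. At more than $h$ nodes of this path, both children contain an $a$-mark. Two of these nodes carry the same nonterminal, which is therefore $a$-pumping. The same argument applies to $b$, proving the claim.

To find the $a$-pumping nonterminals, draw an edge from the left side of each rule to each child, and flag it if the other child can derive an $a$-mark. Then look for closed walks through a flagged edge. Whether one derivation uses both kinds of nonterminal is an emptiness test with two extra bits. Both steps take polynomial time in the product, which gives the upper bound in (1).

The pumped traces and Theorem 4.5 give the lower bound in (3). The zero shift gives $\mathrm{cost}(t)\le r_{\max}n$. Part (2) is Corollary 4.7.

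For hardness, we use that reachability in recursive Boolean programs is EXPTIME-hard [13]. Draw two samples that use no input, compare them, and store them so that $z_0<z_1$. Represent each Boolean variable $x$ by a copy of $z_0$ or $z_1$, and test it with the conditional $z_0<x$. A trace that takes a wrong branch is infeasible. At the target location, repeat $\mathtt{release}$ indefinitely. If the target is reachable, the cost is unbounded. Otherwise no feasible trace reads an input, and every cost is zero. □

### 5.2 Higher-Order Recursion

A nondeterministic **higher-order recursion scheme** is a tree grammar whose nonterminals take simply typed parameters. When it generates traces, its parameters are commands, functions on commands, and so on. Noisy values are accessed through the $k$ variables and saved by blocks. They are not captured in closures.

**Theorem 5.2.** *For programs generated by higher-order recursion schemes, the privacy and budget problems are decidable. The optimal budget of a private program is computable.*

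*Proof.* Tree languages of schemes are effectively closed under linear bottom-up tree transductions [6, Theorem 2.1]. Their diagonal problem is decidable [6, Theorem 3.1], and so is their emptiness problem. Both marking by $M$ and intersection with a regular language are linear transductions. Apply Theorem 4.5 and Corollary 4.7. □

### 5.3 Counters

The manuscript [18] observes that one counter tested against a cutoff can be absorbed into the finite control. We now allow counters that are unbounded and can move in both directions.

A **counter program** is given by a vector addition system with states (VASS) whose transitions are labelled by instructions. A transition adds an integer vector to the counters, which must stay nonnegative. The traces are the labels of the finite runs from an initial configuration. In a **reset program**, transitions may also set counters to zero.

**Theorem 5.3.** *For counter programs, the privacy and budget problems are decidable, and the optimal budget of a private program is computable. For each fixed $k$, privacy is EXPSPACE-complete.*

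*Proof.* Take the product with the word version of $M$, and count the marks $a$ and $b$ in two new counters. From accepting states, allow a final loop that decrements both and increments a third new counter. By Theorem 4.5, the program is private exactly when the third counter is bounded. Boundedness of a given VASS counter is in EXPSPACE [9], and the product has polynomial size for fixed $k$.

Control-state reachability in VASS is decidable, so Corollary 4.7 applies. It is also EXPSPACE-hard [14]. To reduce it to non-privacy, label all transitions $\mathtt{skip}$ and attach a $\mathtt{release}$ loop to the target state. □

**Theorem 5.4.** *For reset programs, the budget problem is decidable, and the optimal budget of a private program is computable. The privacy problem is undecidable, already for $k=1$.*

*Proof.* For VASS with resets, control-state reachability is decidable, while boundedness of the set of reachable configurations is undecidable [10]. The first fact and Corollary 4.7 give the positive claims.

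Given a VASS with resets, label all its transitions $\mathtt{skip}$. From every state, allow a jump to a final phase that repeatedly decrements some counter and executes $\mathtt{release}$. The cost of a trace is its number of outputs. The supremum of these costs is thus the supremum of the sum of the counters over reachable configurations. So the program is private exactly when the system is bounded. □

## 6 Conclusion

For threshold programs with public comparisons, deciding privacy amounts to deciding whether two letters can be repeated together. This gives decision procedures for recursion, higher-order control and counters. It also shows that finding some finite budget can be strictly harder than checking a given one.

The argument uses the fact that each subtrace shares only boundedly many samples with its surroundings. Closures that capture noisy values break this property. We leave open whether privacy remains decidable for such closures when every comparison uses a fresh sample, as it does in [18]. If some comparison outcomes are hidden, our privacy guarantees remain valid by post-processing, but our lower bounds on the cost need not.

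## 7 Related Work

The closest results concern finite-state control. Privacy is decidable in linear time for DiPA [4], and is PSPACE-complete for output-distinct automata with several variables [5]. Our order graph and notion of feasibility follow the dependency graphs of [5], and our two patterns generalize the forbidden structures of [4]. Barthe et al. [2] decide privacy for a class of programs with finite inputs and outputs. Type systems such as Fuzz [16] handle higher-order programs soundly but are not complete. We know of no earlier decision procedure for threshold programs with recursion or unbounded counters.

Coupling proofs for SVT come from [3] and were automated in [1]. We take the shift constraints, and the view of programs as languages, from [18]. The lower bound in Lemma 3.2 is the usual group privacy argument, applied along a ray.

The diagonal problem arose in work on separability [8] and downward closures [17]. The greedy piercing of subtrees in Lemma 4.3 is classical. The boundary summaries in the appendix are the standard method for graphs of bounded treewidth [7].

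## 8 Appendix

### 8.1 Proofs for Section 4

Both proofs use a local description of the order graph. Treat $\star$ as an extra variable that always holds the vertex $\star$. Give every node of the trace an entry **port** and an exit port for each variable, making $2k+2$ ports in all. Each node owns some edges among its own ports and those of its children.

**Wires** are two-way edges that follow the flow of values:

- At a leaf, the entry and exit ports of each variable that the instruction does not assign are wired together. For $x\leftarrow y$, the exit port of $x$ is wired to the entry port of $y$.
- At $t_1;t_2$, the node's entries are wired to the entries of $t_1$, the exits of $t_1$ to the entries of $t_2$, and the exits of $t_2$ to the node's exits.
- At $\mathtt{local}\ x\ \{t_1\}$, each port is wired to the corresponding port of $t_1$, except that the exit port of $x$ is wired to the node's own entry port of $x$.

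A guard leaf $x<y$ or $x\le y$ also owns an edge from its entry port of $x$ to its entry port of $y$. A leaf $\mathtt{out}\ x$ owns a two-way edge between its entry ports of $x$ and $\star$.

The ports holding a given sample form one wire component, and so do the ports of $\star$. Unassigned ports touch no guard or output edge. Hence reachability between assigned ports, using all edges, is exactly $\preceq$ on their contents.

*Proof of Lemma 4.4.* We describe what the automaton guesses at each node and how it checks the guess.

**Reachability.** Consider three graphs: wires only, wires with guard edges, and all edges. For each graph, the state at $p$ contains two relations on the ports of $p$. The relation $I_p$ is reachability using edges owned by the subtree of $p$. The relation $O_p$ is reachability using the remaining edges. These two sets of edges meet only at the ports of $p$. Therefore:

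- $I_p$ is determined by the label of $p$ and the $I$-relations of its children;
- $O_p$ is the identity at the root;
- the $O$-relation of a child of $p$ is determined by $O_p$, the label of $p$, and the $I$-relation of the other child, if there is one.

Each is a reflexive transitive closure on at most three sets of ports. The automaton checks these equations, whose only solution is the correct one. A transition at $p$ then knows true reachability among the ports of $p$ and its children.

**Feasibility.** At a guard on $(x,y)$, reject if $y$ reaches $x$ using wires and guard edges, unless the guard is $x\le y$ and the two ports are connected by wires alone. This rejects exactly when some edge of the order graph lies on a cycle.

**Signs.** Guess a sign at each $\mathtt{read}$. Record the most recent sign at the entry and exit of each node, using $0$ before the first read. Each sampling leaf $v$ then knows $\Delta_v$.

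The automaton also chooses one of the following two modes for the whole run.

**Scattered mode.** Guess node-disjoint directed paths in the tree, each running from a sampling leaf $u$ to a sampling leaf $v$. This is a local condition: an internal node has either no chosen tree edge, or one incoming and one outgoing.

Label each chosen tree edge with a port of its lower node, and carry $\Delta_u$ along the path. Check that $u$ reaches the first label, that each label reaches the next, that the last label reaches $v$, and that $\Delta_u>\Delta_v$. Also allow single sampling leaves, off these paths, that form a leak with $\star$. Such a leak can be checked at its leaf. Mark these leaves, and the first leaf of each path, with both $a$ and $b$.

By transitivity, every successful guess describes a scattered family. Conversely, take a leak $(u,v)$ between two samples and a path witnessing it in the port graph. For each tree edge of the span, the ports of its lower node separate the two sides of that edge. The witnessing path therefore meets these sets of ports in order, which supplies the labels. So every scattered family can be guessed.

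**Funnel mode.** Guess $\theta$ and exactly one port $w$ in the tree. At each node, record whether $w$ lies in its subtree, which of its ports reach $w$, and which are reachable from $w$.

At the node of $w$, these sets are read from the reachability relation. Moving away from that node, each further set is determined by the preceding ones, because a path to or from $w$ must cross the intervening ports. The sets can therefore be checked locally.

Mark a sample $u$ with $a$ if it reaches $w$ and $\Delta_u>\theta$. Mark a sample $v$ with $b$ if it is reachable from $w$ and $\Delta_v<\theta$. If $w$ is unassigned, nothing is marked. Otherwise the marked samples form the largest funnel for $\theta$ and the vertex held at $w$.

Maximizing over both modes and all signs gives $m(t)$. A state consists of six relations on $2k+2$ ports and $O(k)$ further bits, and every transition condition can be tested in polynomial time. The stated bounds follow. □

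*Proof of Proposition 4.6.* First consider traces whose reads are annotated with signs $\delta$. An automaton propagates the signs as above and guesses a value in $\{-1,0,1\}$ at every port. It checks that the values agree along wires, do not decrease along guard edges, and vanish at output variables. Such guesses describe exactly the valid shifts in $\{-1,0,1\}^V$.

The automaton adds up $r_v|\Delta_v-\gamma_v|$ over the sampling leaves and rejects if the sum exceeds $d$. The partial sums are nonnegative multiples of $1/D$, where $D$ is a common denominator of the noise parameters, so finitely many states suffice. By Lemma 3.3, a feasible signed trace is accepted exactly when $\varphi(\delta)\le d$.

Complement this automaton, project away the signs, and intersect with the feasible traces, which are regular by Lemma 4.4. The result accepts exactly the traces of cost greater than $d$. □
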